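# Dependence on the dimension in Kantorovich-type theorems for the BFGS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantorovich's theorem guarantees convergence of Newton's method when a number $h$, determined near the initial point, is at most $1/2$. This constant is the same in every dimension. We ask whether the BFGS algorithm with unit steps also has a constant independent of the dimension $N$. The answer depends on the initial matrix $A_0$. Suppose that the Hessian is Lipschitz continuous and lies between $\alpha A_0$ and $\beta A_0$ at the initial point, where $0<\alpha\le1\le\beta$. For $\beta<5$, we prove superlinear convergence under an explicit bound on $h$ which involves only $\alpha$ and $\beta$. The Chord's method already fails at $\beta=2$. For $\beta>4+2\sqrt2$, the best bound on $h$ is exponentially small in $N$, because the error can grow geometrically for $N-1$ steps on a convex quadratic. For fixed $N$ and $\alpha$, the best bound has exact order $\beta^{-N}$. Whether it is independent of $N$ for $5\le\beta\le4+2\sqrt2$ is left open.

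*Keywords:* BFGS, Kantorovich theorem, Quasi-Newton, Unconstrained optimization, Stability

## 1. Introduction

Kantorovich's theorem deduces the existence of a root, and convergence of Newton's method, from information near the initial point. Since it holds in Banach spaces (see [1]), the number of unknowns does not appear in its assumptions.

Lui and Nataj [2] proved theorems of this kind for the Chord's method, Broyden's method and the BFGS algorithm. The first two are also free of the dimension $N$, and the second allows an inexact initial matrix. The BFGS theorem starts from the exact Hessian, and its condition (4.20) restricts the radius to be $O(1/N)$. This suggests a question. *For which initial matrices does the BFGS algorithm have a Kantorovich theory independent of the dimension, and can a dependence on $N$ be unavoidable?*

Let $\Omega\subset\mathbb R^N$ be open, $f\in C^2(\Omega)$ and $F=\nabla f$. Given $x_0\in\Omega$ and a symmetric positive definite (SPD) matrix $A_0$, put $H_0=A_0^{-1}$. The basic BFGS algorithm is

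$$s_n=-H_nF(x_n),\qquad x_{n+1}=x_n+s_n,\qquad y_n=F(x_{n+1})-F(x_n),$$

$$H_{n+1}=\Big(I-\frac{s_ny_n^T}{y_n^Ts_n}\Big)H_n\Big(I-\frac{y_ns_n^T}{y_n^Ts_n}\Big)+\frac{s_ns_n^T}{y_n^Ts_n}.\tag{1.1}$$

It stops if $F(x_n)=0$.

Suppose that $F'(x_0)$ is SPD. Let $\|x\|_0=(x^TF'(x_0)x)^{1/2}$, and use the same symbol for the induced matrix norm. Assume that $\Omega$ contains $\mathcal B=\{x:\|x-x_0\|_0\le r\}$ and that

$$\|F'(x_0)^{-1}F(x_0)\|_0\le hr,\tag{1.2}$$

$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|_0\le\frac{\|u-v\|_0}{r},\qquad u,v\in\mathcal B,\tag{1.3}$$

$$\alpha A_0\preceq F'(x_0)\preceq\beta A_0,\qquad 0<\alpha\le1\le\beta.\tag{1.4}$$

Thus $A_0$ may underestimate the curvature by a factor $\beta$. Define the **Kantorovich constant** $h_N(\alpha,\beta)$ as the supremum of all $h$ with the following property: for every such problem in $\mathbb R^N$, the iterates are well defined, remain in $\mathcal B$ and converge to a zero of $F$. We prove the following.

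- If $\beta<5$, then $h_N(\alpha,\beta)\ge2\cdot10^{-8}\alpha(5-\beta)^{7/2}$ for all $N$.
- If $\beta>4+2\sqrt2\approx6.83$, then $h_N(\alpha,\beta)\le1/(q^{N-1}-1)$ for $N\ge2$, with an explicit $q=q(\beta)>1$.
- In all cases, $\alpha\beta^{-N}/(200N)\le h_N(\alpha,\beta)\le C_N\beta^{-N}$, where $C_N$ depends only on $N$.

One may instead measure the initial matrix by $\|I-F'(x_0)^{-1}A_0\|_0\le d<1$, in analogy with the theorem for Broyden's method in [2]. The first two cases are then $d<4/5$ and $d>(2+\sqrt2)/4\approx0.854$.

The classical local theory [3], its Hilbert space version [4] and the explicit rates in [5] take $A_0$ close to the derivative. Rodomanov and Nesterov [6,7] obtain a local linear rate independent of $N$ when $A_0$ dominates the Hessian. These arguments show that each step contracts the error or the gradient. This is false for $\beta>2$, since the first step can multiply the error by $\beta-1$. Global theories such as [8,9] allow any SPD initial matrix, but they adjust the step length. For unit steps, Powell [10] analyzed quadratics in two variables, and numerical failures on quadratics are reported in [11]. We know of no earlier bound independent of $N$ for $\beta>2$, and no earlier proof of growth exponential in $N$.

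Several of our tools are borrowed. Norms which change with the iteration are used in [2,6,7], and we follow [6,7] in measuring each step with its averaged Hessian. Determinants have long been used to analyze the update; see [12]. The operation $\mathcal S$ below is coefficient stripping from the theory of Jacobi matrices [13]. The main new ingredients are a norm which decreases even when the error increases, and an exactly self-similar run of the algorithm.

Section 2 recalls the situation for the Chord's method. Section 3 treats the BFGS algorithm for a quadratic function, and Section 4 treats a general function. Section 5 lists some open problems.

Below, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm. Superlinear means q-superlinear and includes finite termination. Replace $f$ by $r^{-2}f(x_0+rF'(x_0)^{-1/2}\xi)$ and $A_0$ by $F'(x_0)^{-1/2}A_0F'(x_0)^{-1/2}$. This maps iterates to iterates and preserves $h,\alpha,\beta$. Hence **in all proofs we take $F'(x_0)=I$ and $r=1$.**

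The next two lemmas are standard; see [14].

**Lemma 1.1.** *Let $H$ be SPD, $\|u\|=1$ and $Q=I-uu^T$. Let $H'$ be the restriction of $QHQ$ to $u^\perp$. Then the eigenvalues of $H'$ interlace those of $H$, $\det H'=(u^TH^{-1}u)\det H$, and for non-real $z$,*

$$(QHu)^T(z-H')^{-1}QHu=z-u^THu-\frac1{u^T(z-H)^{-1}u}.$$

*The last identity also holds for bounded self-adjoint operators on a Hilbert space.*

**Lemma 1.2.** *Let $H,J,J'$ be SPD with $(1+\varepsilon)^{-1}J\preceq J'\preceq(1+\varepsilon)J$. Then corresponding ordered eigenvalues of $HJ$ and $HJ'$ differ by a factor of at most $1+\varepsilon$.*

For a compactly supported measure $\mu$, write $G_\mu(z)=\int(z-\lambda)^{-1}d\mu(\lambda)$. The spectral measure of $H$ at $v$ is the measure with transform $v^T(z-H)^{-1}v$. If $\mu$ is a probability measure, Lemma 1.1 gives a non-negative measure $\mathcal S\mu$ with

$$G_{\mathcal S\mu}(z)=z-\int\lambda\,d\mu-\frac1{G_\mu(z)}.\tag{1.5}$$

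By this formula, $\mathcal S$ is weakly continuous on probability measures on a fixed compact interval. If $\mu$ consists of $k\ge2$ atoms, then $\mathcal S\mu$ consists of $k-1$ atoms. They are the zeros of $G_\mu$, which lie strictly between consecutive atoms of $\mu$. The unit mass at $\lambda$ is denoted by $\delta_\lambda$.

## 2. Chord's method

If the matrix is never updated, the iteration is $x_{n+1}=x_n-H_0F(x_n)$. The following classical fact serves as a benchmark.

**Theorem 2.1.** *If $\beta<2$, there is some $h>0$, depending only on $\alpha$ and $\beta$, such that (1.2)–(1.4) imply convergence of the Chord's method. If $\beta\ge2$, there is no such $h$ in any dimension.*

**Proof.** Let $\beta<2$, and choose $\eta\in(0,1)$ with

$$\theta=\max\{1-\alpha(1-\eta),\ \beta(1+\eta)-1\}<1.$$

On the ball $\|x-x_0\|\le\eta$, the map $x\mapsto x-H_0F(x)$ has Lipschitz constant $\theta$ in the norm $(x^TA_0x)^{1/2}$. Hence $\|x_{n+1}-x_n\|\le\beta\theta^nh$ while the iterates stay in this ball, and $h=\eta(1-\theta)/\beta$ suffices. If $\beta\ge2$, take $f(x)=\|x\|^2/2$ and $H_0=2I$. Then $x_{n+1}=-x_n$. $\square$

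## 3. BFGS algorithm for a quadratic function

After a change of variables, a strictly convex quadratic is $f(x)=\|x\|^2/2$ up to a constant. We assume this form throughout the section, so that $\|x_n\|$ is the error in the energy norm. One iteration maps $(x,H)$ to $(x_+,H_+)$, where

$$\begin{gathered}s=-Hx,\qquad\sigma=\|s\|,\qquad u=s/\sigma,\qquad Q=I-uu^T,\\ x_+=x+s,\qquad H_+=QHQ+uu^T.\end{gathered}\tag{3.1}$$

We also write $m=u^TH^{-1}u$. Any interval which contains $1$ and the spectrum of $H$ contains the spectrum of $H_+$.

We begin with stability. For $0<\gamma\le1$, put $b=5-\gamma$ and $\omega=1-\gamma/2$. For a vector $p$ and an SPD matrix $H\preceq(5-2\gamma)I$, define

$$L(x;H,p)=\|x\|^2+9\omega\max_{p^Tv=0}\big\{2x^Tv-v^T(bI-H)v\big\}.$$

This is a quadratic form in $x$. Since $bI-H\succeq\gamma I$,

$$\|x\|^2\le L(x;H,p)\le\frac{10}{\gamma}\|x\|^2.\tag{3.2}$$

In applications, $p$ is the previous step, along which the curvature has just been learned.

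**Lemma 3.1.** *Suppose that $\alpha I\preceq H\preceq(5-2\gamma)I$ with $0<\alpha\le1$, and that $Hp=p$, where $p=0$ is allowed. Let $s=-Hx$. Then*

$$L(x+s;H,s)\le\Big(1-\frac{\alpha\gamma}{32}\Big)L(x;H,p).$$

**Proof.** If $s^Tv=0$, then $(x+s)^Tv=(x+s/3)^Tv$. Make this replacement and then drop the constraint on $v$. This gives

$$L(x+s;H,s)\le x^T\varphi(H)x,\qquad\varphi(\lambda)=(1-\lambda)^2+\frac{\omega(3-\lambda)^2}{b-\lambda}.$$

Write $x=x'+x''$, with $x'\in p^\perp$ and $x''\in\operatorname{span}\{p\}$. Both subspaces are invariant under $H$, so

$$x^T\varphi(H)x=\varphi(1)\|x''\|^2+x'^T\varphi(H)x',\qquad L(x;H,p)=\|x''\|^2+x'^T\chi(H)x',$$

where $\chi(\lambda)=1+9\omega/(b-\lambda)\le14/(b-\lambda)$. Now $\varphi(1)=(4-2\gamma)/(4-\gamma)\le1-\gamma/4$. Also, for $\alpha\le\lambda<b$,

$$\chi(\lambda)-\varphi(\lambda)=\frac{\lambda}{b-\lambda}\Big[\Big(\lambda-4+\frac{3\gamma}4\Big)^2+\gamma-\frac{9\gamma^2}{16}\Big]\ge\frac{7\alpha\gamma}{16(b-\lambda)}\ge\frac{\alpha\gamma}{32}\chi(\lambda).\qquad\square$$

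**Theorem 3.1.** *Let $\alpha I\preceq H_0\preceq\beta I$, where $0<\alpha\le1\le\beta<5$, and let $\gamma=(5-\beta)/4$. Then, in every dimension,*

$$\|x_n\|^2\le\frac{10}{\gamma}\Big(1-\frac{\alpha\gamma}{32}\Big)^n\|x_0\|^2.$$

**Proof.** Put $s_{-1}=0$. Then $H_ns_{n-1}=s_{n-1}$, and the quadratic forms of $H_n$ and $H_{n+1}$ agree on $s_n^\perp$. Therefore

$$L(x_{n+1};H_{n+1},s_n)=L(x_{n+1};H_n,s_n)\le\Big(1-\frac{\alpha\gamma}{32}\Big)L(x_n;H_n,s_{n-1}).$$

Now use (3.2). $\square$

Next we show that stability is lost at a finite value of $\beta$. The idea is to follow the spectral measure of $H_n$ at the step direction, and to find a measure which reproduces itself.

**Lemma 3.2.** *In (3.1), let $\mu$ be the spectral measure of $H$ at $u$. Then the spectral measure of $H_+$ at the next step $s_+=-H_+x_+$ is*

$$\sigma^2\big[(1-m)^2\delta_1+m^2\mathcal S\mu\big].\tag{3.3}$$

*This also holds in a Hilbert space, for $H$ positive, bounded and boundedly invertible.*

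**Proof.** Since $x_+=\sigma(u-H^{-1}u)$, we have $u^Tx_+=\sigma(1-m)$ and $Qx_+=\sigma(mu-H^{-1}u)$. Hence

$$s_+=-\sigma\big[(1-m)u+mQHu\big].$$

The operator $H_+$ fixes $u$ and equals $H'$ on $u^\perp$. The result follows from Lemma 1.1. $\square$

For $t\ge\sqrt2$, define

$$\rho=t^2-1,\qquad q=1+\frac{\rho-1}{t},\qquad\tau=qt^2,\qquad\zeta_\pm=\big(\sqrt\tau\pm\sqrt{\tau-\rho}\big)^2.\tag{3.4}$$

Both $\tau=t(t+2)(t-1)$ and $\tau-\rho=(t-1)(t^2+t-1)$ increase with $t$. At $t=\sqrt2$ they equal $2$ and $1$, so that $1+\zeta_+=4+2\sqrt2$. Thus every $\beta>4+2\sqrt2$ equals $1+\zeta_+$ for exactly one $t>\sqrt2$. Let $q(\beta)>1$ be the corresponding value of $q$.

**Theorem 3.2.** *Let $\beta>4+2\sqrt2$ and $q=q(\beta)$. For every $N$, there are a non-zero $x_0\in\mathbb R^N$ and a tridiagonal matrix $H_0$ with $I\preceq H_0\preceq\beta I$ such that*

$$\|x_n\|=q^n\|x_0\|,\qquad0\le n\le N-1.$$

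*In $\ell^2$, there are such data for which the equality holds for all $n$.*

**Proof.** We first construct the measure.

**Claim 1.** *There is a probability measure $\mu$ on $[1,\beta]$, with infinite support, such that*

$$(1-m)^2\delta_1+m^2\mathcal S\mu=q^2\mu,\qquad m=\int\lambda^{-1}d\mu.$$

Write $\zeta=z-1$, and observe that $(\zeta+\rho)^2-4\tau\zeta=(\zeta-\zeta_-)(\zeta-\zeta_+)$. Let $R(\zeta)$ be the square root of this polynomial which is analytic off $[\zeta_-,\zeta_+]$ and behaves like $\zeta$ at infinity. It is negative for real $\zeta<\zeta_-$. Define

$$P(\zeta)=\frac{(\zeta+\rho)^2}{\zeta}-2\tau,\qquad G(z)=\frac{P(\zeta)-(1+\rho/\zeta)R(\zeta)}{2\tau^2}.$$

Since $P^2-4\tau^2=(1+\rho/\zeta)^2R^2$,

$$\tau^2G^2-PG+1=0.\tag{3.5}$$

The other root of this equation behaves like $z/\tau^2$ at infinity, so $G(z)\sim1/z$. Since $R(0)=-\rho$, the function $G$ has a simple pole at $z=1$ with residue $\rho^2/\tau^2$. Its only other singularity is the cut, near which it is bounded. By Cauchy's formula, $G=G_\mu$. Here $\mu$ has the atom $(\rho^2/\tau^2)\delta_1$ and, at $\lambda=1+\zeta$, the density

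$$\frac{1}{2\pi\tau^2}\Big(1+\frac\rho\zeta\Big)\sqrt{(\zeta_+-\zeta)(\zeta-\zeta_-)},\qquad\zeta_-<\zeta<\zeta_+.$$

This measure is positive, and it has mass one because $G(z)\sim1/z$.

From $\rho-1=t(q-1)$ and $\tau=qt^2$, we get $P(-1)=-t^2(q^2+1)$ and $R(-1)=-t(q+1)$. Therefore

$$m=-G(0)=\frac{t^2(q^2+1)+t^2(q^2-1)}{2q^2t^4}=\frac1{t^2}.$$

In particular, $m\tau=q$ and $m\rho=1-m$. Rewrite (3.5) as

$$\tau^2G(z)=\frac{\rho^2}{z-1}+z-(1+2\tau-2\rho)-\frac1{G(z)}.$$

Letting $z\to\infty$ shows that $\int\lambda\,d\mu=1+2\tau-2\rho$. By (1.5), $\tau^2\mu=\rho^2\delta_1+\mathcal S\mu$. Multiplication by $m^2$ proves Claim 1.

Now run (3.1) in $L^2(\mu)$. Take $H_0$ to be multiplication by $\lambda$, and $x_0=-1/\lambda$. Then $s_0=1$, at which $H_0$ has spectral measure $\mu$. By Lemma 3.2, Claim 1 and induction, the spectral measure of $H_n$ at $s_n$ is $q^{2n}\mu$. Consequently,

$$\|x_n\|^2=\|H_n^{-1}s_n\|^2=q^{2n}\int\lambda^{-2}d\mu=q^{2n}\|x_0\|^2.$$

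It remains to pass to dimension $N$. The space $K_j=\operatorname{span}\{x_0,H_0x_0,\dots,H_0^{j-1}x_0\}$ has dimension $j$, and $H_0$ is tridiagonal in the associated Gram–Schmidt basis. This basis identifies $L^2(\mu)$ with $\ell^2$. Since $H_+-I=Q(H-I)Q$,

$$x_{n+1}=-Q_{n-1}\cdots Q_0(H_0-I)Q_0\cdots Q_{n-1}x_n.$$

By induction, $x_n\in K_{n+1}$, and the calculation of $x_{n+1}$ applies $H_0$ only to a vector in $K_{n+1}$. Hence $x_0,\dots,x_{N-1}$ are unchanged if $H_0$ is replaced by its compression to $K_N$. The spectrum of this compression lies in $[1,\beta]$. $\square$

**Example 3.1.** After the substitution $x=H_0^{1/2}\xi$, the Hessian is the tridiagonal matrix $H_0$ and the initial matrix is the identity. Take $t=2$ in (3.4), so that $q=2$ and $\beta=14+4\sqrt{10}<27$. We obtain a quadratic with eigenvalues in $[1,27]$ on which the algorithm, started with the identity, doubles the error at each of the first $N-1$ steps. For $t=1.42$, the eigenvalues lie in $[1,7]$ and $q>1.01$.

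In finite dimensions, the growth must end. To measure how far it can go, let $D(H)=\prod_i\max\{\lambda_i,1\}$, where the $\lambda_i$ are the eigenvalues of $H$.

**Lemma 3.3.** *In (3.1), suppose that $H\succeq\alpha I$ with $0<\alpha\le1$. Put $\Lambda=D(H)\|x\|$ and $\Lambda_+=D(H_+)\|x_+\|$.*

*(i) If $m>3/4$, then $D(H_+)\le D(H)$, $\Lambda_+\le(1-\alpha/3)\Lambda$ and $\sigma\le4\Lambda/3$.*

*(ii) If $m\le3/4$, then $D(H_+)\le\frac34D(H)$, $\Lambda_+\le\Lambda$ and $\sigma\le\Lambda/D(H_+)$.*

**Proof.** By interlacing, the update does not increase $\prod\max\{\lambda_i,1\}$ and does not decrease $\prod\min\{\lambda_i,1\}$. Since $\det H_+=m\det H$, it follows that

$$D(H_+)\le\min\{1,m\}\,D(H).$$

Furthermore,

$$\|x_+\|^2=\|x\|^2+\sigma^2(1-2m),\qquad\sigma m=|u^Tx|\le\|x\|,\qquad\sigma^2m=x^THx\ge\alpha\|x\|^2.$$

If $m>3/4$, then $2m-1\ge2m/3$, and so $\|x_+\|^2\le(1-2\alpha/3)\|x\|^2$. If $m\le3/4$, then $\|x_+\|\le\max\{1,(1-m)/m\}\|x\|\le\|x\|/m$. In both cases, the bound on $\sigma$ follows from $\sigma\le\Lambda/(mD(H))$. $\square$

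**Theorem 3.3.** *If $H_0$ is SPD and $H_0\preceq\beta I$ with $\beta\ge1$, then $\|x_n\|\le\beta^N\|x_0\|$ for all $n$. Conversely, for each $N$ there is $c_N>0$ such that, for all sufficiently large $\beta$, some run with $I\preceq H_0\preceq\beta I$ and $x_0\ne0$ satisfies $\|x_{2N-1}\|\ge c_N\beta^N\|x_0\|$.*

**Proof.** The first statement holds because $D(H_n)\|x_n\|$ does not increase.

For the second, take $H_0=\beta\operatorname{diag}(1/N,2/N,\dots,1)$ with $\beta\ge N$, and $x_0=(1,\dots,1)^T$. Let $\nu_n$ be the spectral measure of $H_n/\beta$ at $u_n$. Then (3.3) reads

$$\sigma_{n+1}^2\nu_{n+1}=\sigma_n^2\big[(1-m_n)^2\delta_{1/\beta}+(\beta m_n)^2\mathcal S\nu_n\big].\tag{3.6}$$

**Claim 2.** *Let $n=2j$, where $0\le j\le N-1$. As $\beta\to\infty$, we have $\|x_n\|=O(\beta^j)$, and $\sigma_n$ has exact order $\beta^{j+1}$. Moreover, $\nu_n$ converges weakly to a measure $\bar\nu$ consisting of $N-j$ atoms in $(0,1]$.*

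This is clear for $j=0$. Suppose that it holds for some $j<N-1$. The integrals $\int\lambda^{-2}d\nu_n=\beta^2\|x_n\|^2/\sigma_n^2$ are bounded. By uniform integrability,

$$\beta m_n=\int\lambda^{-1}d\nu_n\to\bar m=\int\lambda^{-1}d\bar\nu.$$

By (3.6), $(\sigma_{n+1}/\sigma_n)^2\nu_{n+1}\to\delta_0+\bar m^2\mathcal S\bar\nu$. Thus $\sigma_{n+1}$ has exact order $\beta^{j+1}$, and $\nu_{n+1}$ tends to a measure $\hat\nu$ with $N-j$ atoms.

The mass of $\nu_{n+1}$ at $1/\beta$ is bounded away from zero, and $m_{n+1}$ lies between this mass and $1$. A second application of (3.6) gives

$$\Big(\frac{\sigma_{n+2}}{\beta m_{n+1}\sigma_{n+1}}\Big)^2\nu_{n+2}\to\mathcal S\hat\nu.$$

The limit has $N-j-1\ge1$ atoms, all in $(0,1]$. Hence $\sigma_{n+2}$ has exact order $\beta^{j+2}$. Also, $x_{n+2}=x_n+s_n+s_{n+1}=O(\beta^{j+1})$. This proves Claim 2.

Finally, $\|x_{2N-1}\|\ge\sigma_{2N-2}-\|x_{2N-2}\|$, and the right-hand side has exact order $\beta^N$. $\square$

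## 4. BFGS algorithm for a general function

Each step for a general function is a step of the form (3.1) in the metric of the averaged Hessian. Put $s_{-1}=0$ and $J_{-1}=I$, and for $k\ge0$ define

$$J_k=\int_0^1F'(x_k+ts_k)\,dt,\qquad\varepsilon_k=\|s_{k-1}\|+\|s_k\|.$$

**Lemma 4.1.** *Assume (1.3) and (1.4), with $F'(x_0)=I$ and $r=1$. Suppose that $x_0,\dots,x_n$ have been generated and that*

$$\sum_{k<n}\|s_k\|\le\eta\le\frac1{10}.\tag{4.1}$$

*Then $H_0,\dots,H_n$ are SPD, and the following statements hold.*

*(i) For $0\le k<n$, we have $\|J_k-I\|\le\eta$, $\varepsilon_k\le\eta$ and $(1+\varepsilon_k)^{-1}J_{k-1}\preceq J_k\preceq(1+\varepsilon_k)J_{k-1}$. Also, $\sum_{k<n}\varepsilon_k\le2\eta$.*

*(ii) For $0\le k<n$, the pairs $(J_k^{-1/2}F(x_j),\,J_k^{1/2}H_jJ_k^{1/2})$, $j=k,k+1$, are related by (3.1), with $s=J_k^{1/2}s_k$.*

*(iii) The eigenvalues of $H_kJ_{k-1}$ for $k\le n$, and of $H_kJ_k$ for $k<n$, lie in $[\alpha e^{-2\eta},\beta e^{2\eta}]$.*

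*(iv) If (4.1) holds throughout the iteration, then the iterates converge superlinearly to the unique zero of $F$ in $\mathcal B$.*

**Proof.** By (1.3), $\|J_k-I\|\le\eta$ and

$$\|J_k-J_{k-1}\|\le\int_0^1\|F'(x_k+ts_k)-F'(x_k-ts_{k-1})\|\,dt\le\frac{\varepsilon_k}2.$$

Both $J_k$ and $J_{k-1}$ dominate $I/2$, which gives (i). Since $y_k=J_ks_k$, we have $y_k^Ts_k>0$, and substitution in (1.1) gives (ii). Statement (iii) follows by induction from (i), (ii) and Lemma 1.2.

For (iv), note that $F'$ is SPD in the interior of $\mathcal B$, so there is at most one zero in $\mathcal B$. We may assume that the iteration does not terminate. By (4.1), it converges to some $x^*$. By (iii), $F(x_k)=-H_k^{-1}s_k\to0$, so $F(x^*)=0$.

The rate follows from the usual Frobenius norm argument [3]. Let $\tilde H_k=J_k^{1/2}H_kJ_k^{1/2}$, let $u_k$ be the unit vector along $J_k^{1/2}s_k$, and put $\Phi_k=\|J_{k-1}^{1/2}H_kJ_{k-1}^{1/2}-I\|_F^2$. Use Lemma 1.2 and the inequality $\|QEQ\|_F^2\le\|E\|_F^2-\|Eu\|^2$ to obtain

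$$\Phi_{k+1}\le\Phi_k+C\varepsilon_k-\|(\tilde H_k-I)u_k\|^2,$$

with $C$ independent of $k$. Summation shows that $(\tilde H_k-I)u_k\to0$. By (ii),

$$J_k^{-1/2}F(x_{k+1})=\|J_k^{1/2}s_k\|\,\tilde H_k^{-1}(\tilde H_k-I)u_k,$$

and so $\|F(x_{k+1})\|/\|F(x_k)\|\to0$. Since $\|F(x_k)\|/\|x_k-x^*\|\in[0.9,1.1]$, the convergence is superlinear. $\square$

We can now prove the theorem whose assumptions do not involve $N$. No attempt has been made to optimize its numerical constant.

**Theorem 4.1.** *Assume (1.2)–(1.4), with $\beta<5$ and*

$$h\le2\cdot10^{-8}\,\alpha(5-\beta)^{7/2}.\tag{4.2}$$

*Then the BFGS iterates are well defined, remain in $\mathcal B$ and converge superlinearly to the unique zero $x^*$ of $F$ in $\mathcal B$. Moreover,*

$$\|x_n-x^*\|_0\le\frac{18hr}{\sqrt{5-\beta}}\Big(1-\frac{\alpha(5-\beta)}{320}\Big)^n.\tag{4.3}$$

**Proof.** Let $\gamma=(5-\beta)/4$, $\eta=\gamma^2/100$ and $\theta=1-\alpha\gamma/80$. The numerical inequalities used below are checked in Section 4.1. Suppose that (4.1) holds for some $n$, as it does for $n=0$. The eigenvalues in Lemma 4.1(iii) then lie in $[4\alpha/5,\,5-2\gamma]$.

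Write $|g|_k=\|J_k^{-1/2}g\|$ and define

$$\begin{aligned}L_k(g;H,p)&=L(J_k^{-1/2}g;\,J_k^{1/2}HJ_k^{1/2},\,J_k^{1/2}p)\\&=g^TJ_k^{-1}g+9\omega\max_{p^Tv=0}\big\{2g^TJ_k^{-1}v-v^T(bJ_k^{-1}-H)v\big\}.\end{aligned}$$

The constraint in the second line does not depend on $J_k$. Put $V_k=L_{k-1}(F(x_k);H_k,s_{k-1})^{1/2}$.

**Claim 3.** *For $k<n$, we have $V_{k+1}\le\theta\exp(50\varepsilon_k/\gamma^2)\,V_k$.*

First we take the step in the old metric. Split

$$F(x_{k+1})=\big(F(x_k)+J_{k-1}s_k\big)+(J_k-J_{k-1})s_k.$$

The secant equation gives $H_kJ_{k-1}s_{k-1}=s_{k-1}$. Hence Lemma 3.1 applies to the first term, with $4\alpha/5$ in place of $\alpha$. The second term satisfies

$$|(J_k-J_{k-1})s_k|_{k-1}\le\varepsilon_k\|J_{k-1}^{1/2}s_k\|\le5\varepsilon_kV_k.$$

By the triangle inequality and (3.2),

$$L_{k-1}(F(x_{k+1});H_k,s_k)^{1/2}\le\big(\theta+5\varepsilon_k\sqrt{10/\gamma}\big)V_k.\tag{4.4}$$

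Next we change the metric. Let $v$ attain the maximum in $L_k(g;H_k,s_k)$. Then

$$g^TJ_k^{-1}v=v^T(bJ_k^{-1}-H_k)v\ge\gamma|v|_k^2,$$

so $|v|_k\le|g|_k/\gamma$. Use the same $v$ in $L_{k-1}$. Since $\pm(J_k^{-1}-J_{k-1}^{-1})\preceq\varepsilon_kJ_k^{-1}$,

$$\begin{aligned}L_k(g;H_k,s_k)&\le L_{k-1}(g;H_k,s_k)+\varepsilon_k\big(|g|_k^2+18|g|_k|v|_k+45|v|_k^2\big)\\&\le\Big(1+\frac{64\varepsilon_k(1+\varepsilon_k)}{\gamma^2}\Big)L_{k-1}(g;H_k,s_k).\end{aligned}\tag{4.5}$$

Finally, (1.1) shows that $v^TH_{k+1}v=v^TH_kv$ whenever $s_k^Tv=0$. Therefore $V_{k+1}^2=L_k(F(x_{k+1});H_k,s_k)$, and Claim 3 follows from (4.4) and (4.5).

Since $V_0\le h\sqrt{10/\gamma}$ and $\sum_{k<n}\varepsilon_k\le\gamma^2/50$, we obtain, for all $k\le n$,

$$V_k\le e\sqrt{10/\gamma}\;\theta^kh,\qquad\|s_k\|\le\frac{5V_k}{\sqrt{1-\eta}}\le\frac{44\,\theta^kh}{\sqrt\gamma}.$$

By (4.2),

$$\sum_{k\le n}\|s_k\|\le\frac{3520\,h}{\alpha\gamma^{3/2}}\le\eta.$$

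Thus (4.1) holds for $n+1$, and by induction Lemma 4.1(iv) applies. Estimate (4.3) follows from

$$\|x_n-x^*\|\le\frac{\|F(x_n)\|}{1-\eta}\le\frac{\sqrt{1+\eta}}{1-\eta}\,V_n.\qquad\square$$

The next theorem shows that a Kantorovich theory exists for every $\beta$, but that beyond $4+2\sqrt2$ its constant is exponentially small in $N$.

**Theorem 4.2.** *Let $0<\alpha\le1\le\beta$.*

*(i) If (1.2)–(1.4) hold with $h\le\alpha\beta^{-N}/(200N)$, then the BFGS iterates are well defined, remain in $\mathcal B$ and converge superlinearly to the unique zero of $F$ in $\mathcal B$.*

*(ii) If $\beta>4+2\sqrt2$ and $N\ge2$, then $h_N(\alpha,\beta)\le1/(q(\beta)^{N-1}-1)$.*

*(iii) There is a constant $C_N$, depending only on $N$, such that $h_N(\alpha,\beta)\le C_N\beta^{-N}$.*

**Proof.** (i) Let $\eta=1/(10N)$, and suppose that (4.1) holds for some $n$. Put

$$D_k=D(J_{k-1}^{1/2}H_kJ_{k-1}^{1/2}),\qquad\Lambda_k=D_k\|J_{k-1}^{-1/2}F(x_k)\|.$$

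Then $\Lambda_0\le\beta^Nh$. To pass from $k$ to $k+1$, first replace $J_{k-1}$ by $J_k$. By Lemma 1.2, this multiplies $D_k$ and $\Lambda_k$ by at most $(1+\varepsilon_k)^{N+1/2}$. The product of all these factors is at most $e^{0.3}<1.35$. Then apply Lemma 3.3 to the step in Lemma 4.1(ii), with $3\alpha/4$ in place of $\alpha$.

Consider the steps $k<n$ of type (i) in Lemma 3.3. Each contributes a factor $1-\alpha/4$ to the bound on $\Lambda$. So their lengths $\|J_k^{1/2}s_k\|$ sum to at most

$$\frac43\cdot1.35\cdot\frac4\alpha\,\Lambda_0=\frac{7.2\,\Lambda_0}{\alpha}.$$

Now suppose that step $k$ is of type (ii), and is followed by $j$ further steps of this type with indices below $n$. Then $1\le D_n\le1.35(3/4)^jD_{k+1}$, and hence

$$\|J_k^{1/2}s_k\|\le\frac{1.35\,\Lambda_0}{D_{k+1}}\le1.35^2\Big(\frac34\Big)^j\Lambda_0.$$

These lengths sum to at most $7.3\,\Lambda_0$.

Finally, $D_n$ is at least the largest eigenvalue of $H_nJ_{n-1}$, so $\|J_{n-1}^{1/2}s_n\|\le\Lambda_n\le1.35\,\Lambda_0$. Altogether,

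$$\sum_{k\le n}\|s_k\|\le\frac{15.85\,\Lambda_0}{\alpha\sqrt{0.9}}\le\frac{20\beta^Nh}{\alpha}\le\eta.$$

Induction and Lemma 4.1(iv) complete the proof of (i).

(ii) Take $f(x)=\|x\|^2/2$, $r=1$ and the data of Theorem 3.2, scaled so that $\|x_0\|=h$. Then (1.2)–(1.4) hold, and $\|x_{N-1}-x_0\|\ge(q^{N-1}-1)h$. If $h$ exceeds the stated bound, this iterate lies outside $\mathcal B$.

(iii) The same argument with Theorem 3.3 gives $h_N\le1/(c_N\beta^N-1)$ for all sufficiently large $\beta$. For the remaining $\beta$, use $h_N\le1$. This holds because $f(x)=\|x\|^2/2$ has no critical point in $\mathcal B$ when $\|x_0\|>1$. $\square$

**Example 4.1.** The excursion in Theorem 4.2(ii) can change the outcome of the iteration, even if (1.3) holds on all of $\mathbb R^N$. Fix $\beta>4+2\sqrt2$ and any $h>0$. Take the run of Theorem 3.2 with $\|x_0\|=h$, and put

$$\hat x=x_{N-1},\qquad\ell=\tfrac12(1-1/q)\|\hat x\|.$$

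Let $\psi$ be a fixed smooth function which equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$f(x)=\frac{\|x\|^2}2-\psi\Big(\frac{\|x-\hat x\|^2}{\ell^2}\Big)\Big(\hat x^T(x-\hat x)+\|x-\hat x\|^2\Big).$$

By scaling, the third derivative of $f$ has norm at most $C/\|\hat x\|$, where $C$ depends on $q$ and $\psi$ but not on $N$. Since $\|\hat x\|=q^{N-1}h$, condition (1.3) holds globally with $r=1$ once $N$ is large. The earlier iterates are at distance at least $2\ell$ from $\hat x$, so the run is unchanged until it reaches $\hat x$. At that point, $F(\hat x)=0$ and $F'(\hat x)=-I$. Thus the algorithm starts at distance $h$ from the local minimizer $0$ and stops at a strict local maximizer.

### 4.1. Appendix

Here we check the constants in the proof of Theorem 4.1. Recall that $0<\alpha,\gamma\le1$, $\beta=5-4\gamma$ and $\varepsilon_k\le\eta=\gamma^2/100$.

1. We have $e^{-2\eta}\ge4/5$ and $\beta e^{2\eta}\le\beta(1+\gamma/40)\le5-2\gamma$.
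2. The factor from Lemma 3.1 satisfies $(1-\alpha\gamma/40)^{1/2}\le\theta$, and $\theta\ge79/80$.
3. Since $5\sqrt{10}<17\theta$, the factor in (4.4) is at most $\theta\exp(17\varepsilon_k/\gamma^2)$. The square root of the factor in (4.5) is at most $\exp(33\varepsilon_k/\gamma^2)$.
4. We have $5e\sqrt{10}/\sqrt{0.99}<44$ and $e\sqrt{10}\sqrt{1.01}/0.99<9$.
5. Condition (4.2) reads $h\le2.56\cdot10^{-6}\alpha\gamma^{7/2}$, and $3520\cdot2.56\cdot10^{-6}<1/100$.

## 5. Conclusion

For the BFGS algorithm with unit steps, the role of the dimension depends on how much the initial matrix underestimates the Hessian. If the factor is below $5$, the Kantorovich condition and the linear error bound are independent of $N$. This range is well beyond that of the Chord's method. If a factor above $4+2\sqrt2$ is allowed, the Kantorovich constant decays exponentially with $N$, and in Hilbert space the algorithm can diverge on a uniformly convex quadratic.

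We have not located the transition within the interval $[5,\,4+2\sqrt2]$. The best value of $h$ for $A_0=F'(x_0)$ is also not determined here, and it would be interesting to know whether it equals Newton's constant $1/2$. Finally, the growing runs above use specially chosen data. One may ask for the corresponding threshold when the spectrum and the initial error are random.
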